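# The Price of the Test Set in Counterfactual Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy learned from logged bandit feedback is usually compared with the logging policy on held-out data before deployment. Other procedures learn and certify a policy on the same data. We determine how many observations a hold-out protocol needs to match an *arbitrary* valid procedure that uses $n$. Rewards are binary and propensities are known, while contexts and actions may be discrete or continuous. First, to certify some positive improvement, splitting is asymptotically free: if the procedure's error probabilities vanish, so do those of a hold-out protocol with $(1+o(1))n$ observations. Second, suppose the procedure certifies an improvement of size $\Delta\ge 1/n$, with bounded importance weights and error probabilities at most $n^{-2}$. Then $\tilde O(n+\min\{n^2\Delta,\sqrt n/\Delta\})$ observations suffice to certify a constant fraction of $\Delta$ on held-out data. Third, this is tight up to logarithmic factors for $\Delta$ between about $1/n$ and $1/\sqrt n$. In this setting the worst-case price of the test set is therefore $\tilde\Theta(n^{5/4})$. The results concern sample size only, and the certified policies are not restricted to a parametric family.

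## 1 Introduction

Counterfactual risk minimization learns a policy from the logs of an earlier one (Swaminathan & Joachims, 2015). The new policy cannot be replayed on past users, so the decision to deploy it must also rest on the logs. Zenati et al. (2025), working with continuous actions, identify reliable offline evaluation as an open problem. Their protocol trains a policy, discards it if its effective sample size is small, and tests it against the logging policy on held-out data. They leave the choice of test free. On their advertising data, only one policy family passes.

When such a test fails, the logs may hold too little evidence, or the protocol may have wasted it. A uniform generalization bound, a PAC-Bayes bound or a procedure not yet invented could use every observation both to learn and to certify. In this paper we compare hold-out protocols with all such procedures at once. Our findings, for binary rewards and known propensities, are as follows.

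1. *For statistical significance, the split is asymptotically free.* A procedure that certifies a positive improvement from $n$ observations with errors $\delta$ can be converted into a hold-out protocol with $(1+\varepsilon)n$ observations, for $n\ge40/\varepsilon^2$. At level $\alpha$, the protocol abstains with probability at most $9\delta^{c\varepsilon^4}/\alpha$ wherever the procedure succeeds. It always passes the effective sample size diagnostic (Theorem 4.2).

2. *For the size of the improvement, the price is at most $n^{5/4}$, up to logarithms.* With bounded weights and errors at most $n^{-2}$, a constant fraction of any certified improvement $\Delta\ge1/n$ can be certified on held-out data using $\tilde O(n+\min\{n^2\Delta,\sqrt n/\Delta\})$ observations (Theorem 5.1).

3. *This price is sometimes unavoidable.* With two contexts and actions in $[0,1]$, we construct a procedure that no hold-out protocol with bounded weights can match using fewer observations, up to logarithms. This holds for $\Delta$ between about $1/n$ and $1/\sqrt n$, whatever learner and test the protocol uses (Theorem 5.2).

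The two upper bounds hold environment by environment. They need no model of the mean reward and no complexity bound on a policy class.

## 2 Related Work

Training a candidate and testing it on separate data is the basis of high-confidence policy improvement (Thomas et al., 2015; Sawarni et al., 2025). Bastani et al. (2025) describe the trade-off between expected improvement and the held-out $z$-score when outcome means and variances are given. They find that the most significant policies stay close to the logging policy. The policies of Theorem 4.2 do so as well, but must be learned even when the means cannot be estimated. Certificates computed on the training data include the variance-penalized bounds of Swaminathan & Joachims (2015) and Zenati et al. (2025), and the PAC-Bayes bounds of Sakhi et al. (2023).

The cost of data splitting was studied by Cox (1975) for normal means. Gerber et al. (2023) and Kim & Ramdas (2024) show that split tests attain, or nearly attain, minimax rates in particular models. Foong et al. (2021) and Pérez-Ortiz et al. (2021) compare PAC-Bayes and test-set bounds in supervised learning. These works compare specified methods or treat specified classes of distributions.

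Our proofs use several known ideas. Proposition 4.1 combines the hybrid argument (Yao, 1982), forward and backward martingales in the spirit of Lyons & Zheng (1988), and the entropy argument of Impagliazzo et al. (2014). Fitting a simulator by boosting against distinguishers follows Trevisan et al. (2009). Marcussen et al. (2025) use related simulators to study distinguishers of a fixed pair of product distributions. We also use bagging (Breiman, 1996), tests by betting (Waudby-Smith et al., 2024) and the second moment method (Ingster & Suslina, 2003).

## 3 Certification of Policies from Logged Data

### 3.1 Background

A known logging policy $\pi_0$ draws actions $a\in\mathcal A$ given contexts $x\in\mathcal X$. An *environment* consists of a context distribution and a mean reward $\eta:\mathcal X\times\mathcal A\to[0,1]$, both arbitrary and unknown. It produces i.i.d. observations $z=(x,a,r)\in\mathcal Z$, with $a\sim\pi_0(\cdot|x)$ and $r\sim\mathrm{Bernoulli}(\eta(x,a))$. We identify the environment with the law $P$ of $z$ and write $Pf=\int f\,dP$.

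A policy $\pi$ is given by its importance weight $w_\pi=d\pi/d\pi_0$, and $\Pi_W$ is the set of policies with $w_\pi\le W$. With loss $-r$ and risk $L$, the *gain* of $\pi$ is
$$\Gamma_P(\pi)=L(\pi_0)-L(\pi)=P\big[r(w_\pi-1)\big].$$

**General procedures.** A *procedure* is a randomized map from $n$ observations to either a policy or an abstention. It is *$(\Delta,\delta)$-valid* if, in every environment, the probability that it returns a policy with gain at most $\Delta$ is at most $\delta$. The case $\Delta=0$ is the usual requirement of significant improvement.

**Hold-out protocols.** A *hold-out protocol* splits its observations into a training set and a test set of fixed sizes. From the training set and internal randomness, it computes a policy $\hat\pi$ and a test. It returns $\hat\pi$ if the test passes on the test set, and abstains otherwise. Validation data count as training data.

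The protocol is *$(\Delta,\alpha)$-valid* if its test always has level $\alpha$ for the chosen policy. That is, for every outcome of training and every environment $P$ with $\Gamma_P(\hat\pi)\le\Delta$, the test passes with probability at most $\alpha$. Any such test is allowed.

### 3.2 From Scores to Policies

Replace the action in an observation by a fresh draw from $\pi_0(\cdot|x)$. The result has law $P^0$, the *scrambled environment*, whose mean reward is $b(x)=\int\eta(x,a)\,\pi_0(da|x)$. Every policy has zero gain in $P^0$. Any function that separates $P$ from $P^0$ yields an improving policy.

**Lemma 3.1.** *For $h:\mathcal Z\to[-1,1]$, define*
$$D_h(x,a,r)=\tfrac14\Big(h(x,a,r)-\int h(x,a',r)\,\pi_0(da'|x)\Big),\qquad w_h(x,a)=1+D_h(x,a,1)-D_h(x,a,0).$$
*Then $|D_h|\le\frac12$, and $w_h$ is the weight of a policy $\pi_h$ with $|w_h-1|\le\|h\|_\infty$. In every environment,*
$$\Gamma_P(\pi_h)=PD_h=\tfrac14(P-P^0)h,\qquad PD_h^2\le\tfrac18(P+P^0)h^2 .$$

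*Proof.* We have $|D_h|\le\|h\|_\infty/2$, and $D_h(x,\cdot,r)$ has mean zero under $\pi_0(\cdot|x)$. So $w_h$ is a weight. Since $D_h=r(w_h-1)+D_h(x,a,0)$, its mean is the gain. The remaining claims follow from the definition of $P^0$, the bound $(u-v)^2\le2u^2+2v^2$ and Jensen's inequality. ∎

Thus $D_h$ is an inverse propensity score with a control variate, as in doubly robust estimation (Dudík et al., 2011).

## 4 On Certifying a Positive Improvement

### 4.1 Learning a Witness from a Test

A valid procedure must usually abstain in $P^0$. If it succeeds in $P$, it distinguishes $n$ draws of $P$ from $n$ draws of $P^0$, possibly through a complicated function of the whole sample. We need a function of one observation. For two laws $P,Q$, we measure the quality of such a *witness* $h$ by
$$J_{P,Q}(h)=(P-Q)h-(P+Q)h^2 .$$

**Proposition 4.1 (Witness extraction).** *Let $\psi:\mathcal Z^n\to[0,1]$, let $B\ge6$ be even, let $k\ge n/(B-4)$ be an integer, and let $0<\ell\le k/2$. Put $s=\ell/(12000B^3)$. There is a map from $(B+1)k$ pairs of observations to functions $h:\mathcal Z\to[-\frac18,\frac18]$ with the following property. Suppose that*
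$$Q^n\psi\le e^{-\ell},\qquad P^n(1-\psi)\le e^{-\ell},$$
*and that the pairs are i.i.d. with marginals $P$ and $Q$. Then $J_{P,Q}(h)\ge6s/k$ with probability at least $1-8e^{-s}$.*

The map does not depend on $P$ or $Q$, and the two members of a pair may be dependent. The proof, in Appendix A, smooths $\psi$ by random deletions. It then replaces draws of $Q$ by draws of $P$ one at a time and averages the resulting increments.

### 4.2 A Protocol with $(1+\varepsilon)n$ Observations

The protocol pairs each training observation with its scrambled copy, extracts a witness $h$, and selects $\pi_h$. The test passes if
$$\sum_{z\in\text{test set}}\log\big(1+D_h(z)\big)\ \ge\ \log(1/\alpha). \tag{1}$$

**Theorem 4.2.** *There is an absolute constant $c>0$ such that the following holds. Let $\varepsilon,\alpha,\delta\in(0,1)$ and $n\ge40/\varepsilon^2$. For every $(0,\delta)$-valid procedure with $n$ observations, there is a $(0,\alpha)$-valid hold-out protocol with these properties:*

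- *It uses at most $(1+\varepsilon)n$ observations, of which at most $\varepsilon n$ are held out.*
- *Its importance weights lie in $[\frac78,\frac98]$.*
- *In every environment where the procedure abstains with probability at most $\delta$, the protocol abstains with probability at most $9\delta^{c\varepsilon^4}/\alpha$.*

If $n\to\infty$ and $\delta\to0$, we may let $\varepsilon$ and $\alpha$ tend to zero slowly. Any sample-size threshold for certification with vanishing errors is then attained by a hold-out protocol, including its leading constant. Our value of $c$ is very small, so this is an asymptotic conclusion.

**Remark 4.3.** With these weights, the relative effective sample size $(\sum w_i)^2/(m\sum w_i^2)$ exceeds $1/2$ on every sample of size $m$. The threshold used by Zenati et al. (2025) is $0.01$.

**Remark 4.4.** A reward in $[0,1]$ can be replaced by a Bernoulli variable with the same mean. Theorems 4.2 and 5.1 therefore apply to bounded rewards whenever the procedure succeeds on the rounded environment.

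## 5 Analysis of the Certified Gain

Theorem 4.2 preserves the sign of the improvement, but its policy may gain much less than the original one. We now ask the protocol to certify a comparable gain.

### 5.1 Upper Bound

**Theorem 5.1.** *Fix $W\ge2$, let $n$ be large enough in terms of $W$, and let $\Delta\in[1/n,1]$. Consider a $(\Delta,n^{-2})$-valid procedure with $n$ observations and outputs in $\Pi_W$. There is a $(\Delta/(64W),1/n)$-valid hold-out protocol with outputs in $\Pi_W$ that uses at most*
$$C_W\Big(n+\min\Big\{n^2\Delta,\ \frac{\sqrt n}{\Delta}\Big\}\Big)\log^2n\ \le\ 2C_W\,n^{5/4}\log^2 n$$
*observations, where $C_W$ depends only on $W$. It abstains with probability at most $1/n$ in every environment where the procedure abstains with probability at most $n^{-2}$.*

The two terms of the minimum come from two protocols, given in Appendix B.

The first starts from $P^0$ and flips a fraction $O(\Delta/W)$ of the rewards, too few for any policy to gain more than $\Delta$. The procedure must abstain on these simulated logs, so Proposition 4.1 provides a witness with which to improve the simulator. Each round raises a potential by order $1/n$. After $O(n\Delta\log n)$ rounds, the accumulated witnesses define a certifiable policy.

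The second averages independent outputs of the procedure. Two such averages are close to each other, so their gains can be compared accurately.

### 5.2 Lower Bound

**Theorem 5.2.** *Let $\mathcal X$ have two elements, $\mathcal A=[0,1]$, and $\pi_0$ be uniform. Fix $W\ge2$ and $\kappa\in(0,1]$. Let $n$ be large enough in terms of $W$ and $\kappa$, and let*
$$\frac{\log^3n}{n}\le\Delta\le\frac1{\sqrt n\,\log^3n}.$$
*There are a $(\Delta,n^{-2})$-valid procedure with $n$ observations and outputs in $\Pi_2$, and a family $\mathcal E$ of environments, such that:*

- *The procedure abstains with probability at most $n^{-2}$ throughout $\mathcal E$.*
- *Every $(\kappa\Delta,1/4)$-valid hold-out protocol with outputs in $\Pi_W$ and at most $\min\{n^2\Delta,\sqrt n/\Delta\}/(2\log^4n)$ observations abstains with probability at least $1/2$ in some member of $\mathcal E$.*

The procedure is valid in all environments, not only in $\mathcal E$. It plays a very noisy estimate of the reward function. The gain of this policy is governed by a sum of squared coefficients, which can be bounded from below by checking a few coefficients chosen at random. This works because the noise in the policy is independent of the environment. A held-out test must also be valid in environments aligned with that noise. The proof is in Appendix C.

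**Comparison with related work.** The standard guarantee comes from testing the procedure's own output with an empirical Bernstein bound (Maurer & Pontil, 2009). It uses $\tilde O(n+\Delta^{-2})$ observations, which can be of order $n^2$. Theorems 5.1 and 5.2 replace the exponent $2$ by the exact exponent $5/4$, attained at $\Delta=n^{-3/4}$. They also show that a polynomial loss occurs only between the scales $1/n$ and $1/\sqrt n$.

**Remark 5.3.** The test in our second protocol reruns the procedure on held-out data. If only an empirical Bernstein test of a fixed score is allowed, the first protocol and the standard guarantee together give $\tilde O(n^{4/3})$.

## 6 Conclusion and Discussion

For binary rewards and known propensities, a hold-out protocol with a suitable learner loses no first-order efficiency in certifying, with vanishing errors, that a policy improves on the logging policy. Certifying a constant fraction of the improvement with bounded weights can cost $\tilde\Theta(n^{5/4})$ observations, and no more under the assumptions of Theorem 5.1.

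Our learners are built from the competing procedure. They reweight $\pi_0$ freely, so they need not return Gaussian or log-normal policies, and we make no claim about their running time. We leave open the price for a prescribed policy class, for unbounded weights, and for procedures that exploit real-valued rewards beyond their means.

---

Appendix A proves the results of Section 4, Appendix B proves Theorem 5.1, and Appendix C proves Theorem 5.2. Notation introduced in a proof is local to it. The letters $c,C$ denote positive absolute constants that may change from line to line.

## A Analysis of Witness Extraction

### A.1 Proof of Proposition 4.1

Put $N=Bk$, $\rho=1/B$ and $\xi=e^{-\ell}$.

***Step 1: Smoothing the test.*** For a finite multiset $S$, let $\psi_0(S)$ be the average of $\psi$ over ordered choices of $n$ entries without replacement, with $\psi_0(S)=0$ if $|S|<n$. Let $S^\rho$ be obtained by deleting each entry independently with probability $\rho$. Averaging over deletions, define
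$$F(S)=\xi+(1-\xi)\,\mathbb E\psi_0(S^\rho),\qquad H(S)=\mathbb E\frac1{F(S^\rho)},\qquad G(S)=-\log H(S).$$
Write $S+z$ for insertion of $z$ and $S_{-i}$ for removal of entry $i$. We claim that
$$|G(S+z)-G(S)|\le\log B,\qquad\sum_i\big(G(S)-G(S_{-i})\big)^2\le2B^2\ell. \tag{2}$$

Conditioning on whether $z$ is deleted gives $F(S+z)\ge\rho F(S)$. It also gives
$$H(S+z)=\rho H(S)+(1-\rho)\,\mathbb E\frac1{F(S^\rho+z)}\in\big[\rho H(S),\,H(S)/\rho\big],$$
which proves the first bound.

For the second, tilt the law of the deletions by the density $1/(F(S^\rho)H(S))$, which is at most $e^\ell$. Entry $i$ is then deleted with probability $\rho e^{u_i}$, where $u_i=G(S)-G(S_{-i})\ge\log\rho$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. The Bernoulli relative entropy satisfies $\mathrm{kl}(p\|\rho)\ge p\log(p/\rho)-p+\rho$. Hence
$$\ell\ge\sum_i\mathrm{kl}(\rho e^{u_i}\|\rho)\ge\rho\sum_i\int_0^{u_i}ye^y\,dy\ge\frac{\rho^2}2\sum_iu_i^2 .$$

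***Step 2: Separation.*** Let $|S|=N$. Two rounds of deletion remove at most $2k$ entries on average. By Chernoff's bound, they remove more than $4k$ with probability at most $e^{-2k/3}\le\xi$. Otherwise at least $n$ entries remain.

For $S\sim Q^N$, Jensen's inequality gives $\mathbb Ee^{G(S)}\le\mathbb EF(S^\rho)\le2\xi$. For $S\sim P^N$, the bound $1/F\le1+(1-F)/\xi$ gives $\mathbb Ee^{-G(S)}\le3$.

Denote the input pairs by $(Z_i,\tilde Z_i)$, and set $Z'_t=\tilde Z_{t+k}$ for $t\le N$. Apply Markov's inequality to each of the two samples. Except with probability $5e^{-\ell/8}$,
$$G(Z_1,\dots,Z_N)-G(Z'_1,\dots,Z'_N)\ge3\ell/4. \tag{3}$$

***Step 3: The witness.*** Let $\lambda=1/(1000B^2)$ and $S_t=(Z_1,\dots,Z_{t-1},Z'_{t+1},\dots,Z'_N)$. Define
$$g_t(z)=\lambda\big(G(S_t+z)-G(S_t)\big),\qquad f_t=\begin{cases}g_t+4g_t^2,&t\le N/2,\\ g_t-4g_t^2,&t>N/2,\end{cases}\qquad h=\frac1N\sum_{t=1}^Nf_t .$$
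By (2), $|g_t|\le1/100$. So $3f_t^2\le4g_t^2$, and $|f_t|$ and $|h|$ are at most $1/8$. The sum $\sum_t(g_t(Z_t)-g_t(Z'_t))$ telescopes to $\lambda$ times the left side of (3).

Divide time into blocks $I_j=\{(j-1)k+1,\dots,jk\}$ for $j\le B$. For each $j$, the variables
$$Z_1,\dots,Z_{jk},\quad Z'_{(j-1)k+1},\dots,Z'_N \tag{4}$$
come from distinct pairs, so they are independent. They include every variable used at times in $I_j$. We bound exponential moments within each block, and combine blocks through
$$\exp\Big(\frac1B\sum_jX_j\Big)\le\frac1B\sum_je^{X_j}. \tag{5}$$

***Step 4: Quadratic variation.*** Let $A_t=g_t(Z'_t)^2$ for $t\le N/2$ and $A_t=g_t(Z_t)^2$ for $t>N/2$. Put $v=2\lambda^2B^2$, so that $A_t\le v$.

For a block in the first half, condition on the unprimed variables in (4) and on the multiset of primed ones. Reveal the $Z'_t$ in increasing order. Just before time $t$, the multiset $S_t+Z'_t$ is known, and $Z'_t$ is uniform among its primed entries. There are at least $N/2$ of them. By (2), the conditional mean of $A_t$ is at most $2v\ell/N$. For a block in the second half, exchange the roles of the two samples and reveal the $Z_t$ in decreasing order.

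Since $e^y\le1+2y$ on $[0,1]$, each block satisfies $\mathbb E\exp(\sum_{t\in I_j}A_t/v)\le e^{4\ell/B}$. By (5) and Markov's inequality, except with probability $e^{-\ell/B}$,
$$\sum_tA_t\le5v\ell=\lambda\ell/100. \tag{6}$$

Let $U_t=f_t(Z_t)-3f_t(Z_t)^2$ and $U'_t=-f_t(Z'_t)-3f_t(Z'_t)^2$. The signs in the definition of $f_t$ give $U_t+U'_t\ge g_t(Z_t)-g_t(Z'_t)-8A_t$. Thus (3) and (6) imply
$$\sum_t(U_t+U'_t)\ge2\lambda\ell/3. \tag{7}$$

***Step 5: From the sample to the population.*** For $|y|\le1/4$ we have $e^{y-3y^2}\le1+y-y^2$, which follows from $\log(1+u)\ge u-u^2$ for $u\ge-1/2$.

Within a block, condition on the primed variables in (4) and run time forward. Then $f_t$ is predictable and $Z_t$ is a fresh draw from $P$. So the conditional mean of $e^{U_t}$ is at most $\exp(P(f_t-f_t^2))$. Iterating and using (5),
$$\mathbb E\exp\Big(\frac1B\sum_t\big[U_t-P(f_t-f_t^2)\big]\Big)\le1 .$$
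Conditioning on the unprimed variables and running time backward gives the same bound for $U'_t-Q(-f_t-f_t^2)$.

Each of these two sums exceeds $\lambda\ell/12$ with probability at most $e^{-\lambda\ell/(12B)}=e^{-s}$. Together with (7), this gives $\sum_tJ_{P,Q}(f_t)\ge\lambda\ell/2$ with probability at least $1-8e^{-s}$. By concavity, $J_{P,Q}(h)\ge\lambda\ell/(2N)=6s/k$. ∎

### A.2 Proof of Theorem 4.2

Let $\psi$ be the probability, given the data, that the procedure returns a policy. Let $P$ be an environment where it abstains with probability at most $\delta$. Then $P^n(1-\psi)\le\delta$, and validity gives $(P^0)^n\psi\le\delta$.

The total variation distance between $P$ and $P^0$ is $\mathbb E|\eta-b|\le1/2$. Hence $2\delta\ge2^{-n}$, and so $\log(1/\delta)\le2n$. If this inequality fails, there is no such $P$ and the protocol may always abstain.

Let $B$ be the least even integer with $B\ge4+12/\varepsilon$, so that $B\le18/\varepsilon$. Take $k=\lceil n/(B-4)\rceil$ and $\ell=\log(1/\delta)/(4B)\le k/2$. Apply Proposition 4.1 with $Q=P^0$, and hold out $k\le\varepsilon n$ observations. The total is
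$$(B+2)k\le(1+\varepsilon/2)n+20/\varepsilon\le(1+\varepsilon)n.$$

Lemma 3.1 bounds the weights. It also shows that $\prod(1+D_h(z))$ has mean at most one in every environment where $\pi_h$ has nonpositive gain. So test (1) has level $\alpha$.

For the power, Lemma 3.1 gives
$$P\frac1{1+D_h}\le1-PD_h+2PD_h^2\le1-\tfrac14J_{P,P^0}(h).$$
When $J_{P,P^0}(h)\ge6s/k$, Markov's inequality shows that (1) fails with probability at most $e^{-s}/\alpha$. The abstention probability is therefore at most $9e^{-s}/\alpha$, where $s=\log(1/\delta)/(48000B^4)$. ∎

## B Proof of Theorem 5.1

Put $t=3\log n$. Call an environment *favorable* if the procedure abstains there with probability at most $n^{-2}$.

### B.1 Two Tools

**Witnesses with high confidence.** Suppose that $Q^n\psi\le1/4$ and $P^n(1-\psi)\le1/4$. Then $Cnt$ pairs suffice to find $h$ with $|h|\le1/8$ and
$$J_{P,Q}(h)\ge c_0/n\quad\text{with probability at least }1-e^{-t}, \tag{8}$$
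where $c_0>0$ is absolute. Indeed, let $\ell=12000\cdot6^3(t+3)$. By Hoeffding's inequality, a majority vote over $\lceil8\ell\rceil$ independent runs of $\psi$ has errors at most $e^{-\ell}$. Apply Proposition 4.1 to this vote, with $B=6$ and $k=n\lceil8\ell\rceil$.

**Confidence bounds.** Let $|D|\le M$, and let $\hat P$ be the empirical law of $m$ fresh observations. Put $\omega=\sqrt{t\,PD^2/m}+Mt/m$, and define $\hat\omega$ in the same way from $\hat P$. Apply Bernstein's inequality to $D$ and to $D^2$. For an absolute $C_1\ge1$, with probability at least $1-4e^{-t}$,
$$|\hat PD-PD|\le C_1\hat\omega,\qquad\omega/C_1\le\hat\omega\le C_1\omega .$$
On this event, $\mathrm{LCB}=\hat PD-C_1\hat\omega$ and $\mathrm{LCB}^-=\mathrm{LCB}-2C_1^3\hat\omega$ satisfy
$$PD-4C_1^4\omega\ \le\ \mathrm{LCB}^-\ \le\ PD-2C_1^2\omega\ \le\ \mathrm{LCB}\ \le\ PD. \tag{9}$$

### B.2 A Protocol with $O_W(n^2\Delta\log^2n)$ Observations

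Set $\gamma=\Delta/(8W)$ and $\sigma=\min\{c_0,1/(32W)\}/n$, so that $\sigma\le\gamma/4$. In Steps 1 to 3, $P$ is favorable.

***Step 1: Simulated environments.*** For $z=(x,a,r)$, let $\bar z=(x,a,1-r)$. Given a bounded $H:\mathcal Z\to\mathbb R$ and $\tau>0$, draw $z\sim P^0$ and replace it by $\bar z$ with probability
$$p(z)=\frac{e^{H(\bar z)-\tau}}{e^{H(z)}+e^{H(\bar z)-\tau}} .$$
The resulting law $Q$ is an environment, because the law of $(x,a)$ is unchanged. Each logged observation yields a pair with marginals $P$ and $Q$.

Let $\varphi=P^0p$ be the flip rate. Every policy in $\Pi_W$ has gain at most $W\varphi$ in $Q$. If $\varphi\le8\gamma$, validity forces the procedure to abstain in $Q$ with probability at least $1-n^{-2}$. In that case (8) applies to $(P,Q)$.

***Step 2: Boosting.*** Start from $H=0$ and $\tau=\tau_0=\log(1/\gamma)\ge1$. Run $T=\lceil4\gamma\tau_0/\sigma\rceil$ rounds, each on fresh data. In round $i$, estimate $\varphi$ from $\lceil Ct/\gamma\rceil$ observations.

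- If the estimate exceeds $4\gamma$, increase $\tau$ by one and put $h_i=0$.
- Otherwise, compute a witness $h_i$ as in (8) and add it to $H$.

This uses $O_W(Tnt)=O_W(n^2\Delta\log^2n)$ observations. By Chernoff's bound and (8), the following holds except with probability $O(Te^{-t})=o(1/n)$. Every round of the first kind has $\varphi\ge2\gamma$. Every round of the second kind has $\varphi\le8\gamma$ and $J_{P,Q}(h_i)\ge\sigma$. We work on this event.

Consider the potential
$$\Phi(H,\tau)=PH-P^0\log\big(e^{H(z)}+e^{H(\bar z)-\tau}\big)-\gamma\tau .$$
Initially $\Phi\ge-2\gamma\tau_0$. A round of the first kind raises it by
$$-P^0\log\big(1-(1-e^{-1})p\big)-\gamma\ \ge\ (1-e^{-1})\varphi-\gamma\ \ge\ \gamma/4\ \ge\ \sigma .$$
For a round of the second kind, use $\log y\le y-1$ and $e^{h_i}\le1+h_i+h_i^2$. The increase is
$$Ph_i-P^0\log\big((1-p)e^{h_i(z)}+pe^{h_i(\bar z)}\big)\ \ge\ (P-Q)h_i-Qh_i^2\ \ge\ Ph_i^2+\sigma .$$
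At the end $H=\sum_ih_i$, so the Cauchy–Schwarz inequality gives
$$\Phi\ \ge\ \sum_iPh_i^2+\frac{T\sigma}2\ \ge\ \frac{PH^2}T+\frac{T\sigma}2\ \ge\ \sqrt{2\sigma PH^2}. \tag{10}$$

***Step 3: Clipping.*** Let $d(x,a)=H(x,a,1)-H(x,a,0)$. Let $H_*(x,a)$ be the point closest to zero in the interval with endpoints $H(x,a,0)$ and $H(x,a,1)$. Define
$$u=\frac{H-H_*}{\max\{\tau,|d|\}} .$$
Then $|u|\le\min\{1,|H|/\tau\}$, and $u(x,a,1)-u(x,a,0)$ equals $d/\tau$ clipped to $[-1,1]$.

Bound the logarithm in $\Phi$ from below by the larger exponent, and then use $-b\le\eta-b\le1-b$:
$$\Phi+\gamma\tau\ \le\ \mathbb E\big[(\eta-b)d-(1-b)(d-\tau)_+-b(-d-\tau)_+\big]\ \le\ \tau\,(P-P^0)u .$$
With (10), this gives
$$(P-P^0)u\ \ge\ \gamma+\sqrt{2\sigma Pu^2}. \tag{11}$$

We claim that some $h\in\{u,-u^2\}$ satisfies
$$\mu:=(P-P^0)h\ge\gamma,\qquad(P+P^0)h^2\le2\mu^2/\sigma. \tag{12}$$
If $P^0u^2\le2Pu^2+2\gamma$, take $h=u$. By (11) and $\gamma\ge4\sigma$,
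$$(P+P^0)u^2\le3Pu^2+2\gamma\le\mu^2\Big(\frac3{2\sigma}+\frac2\gamma\Big)\le\frac{2\mu^2}\sigma.$$
Otherwise take $h=-u^2$. Then $\mu\ge P^0u^2/2\ge\gamma$, and $(P+P^0)u^4\le3\mu\le2\mu^2/\sigma$. This proves (12).

***Step 4: Selection and testing.*** Let $m=\lceil C_Wnt\rceil$ with $C_W$ large. On $m$ further training observations, select the score with the larger $\mathrm{LCB}^-$ among $D_u$ and $D_{-u^2}$. Return the corresponding policy, which lies in $\Pi_2$, if its $\mathrm{LCB}$ on $m$ test observations exceeds $\gamma/8=\Delta/(64W)$. By Lemma 3.1 and (9), this test has level $4e^{-t}$ in every environment.

Now let $P$ be favorable. By (12) and Lemma 3.1, one of the two scores has $PD\ge\gamma/4$ and $PD^2\le4(PD)^2/\sigma$. For this score, $4C_1^4\omega\le PD/4$. Except with probability $12e^{-t}$, (9) holds for both selection statistics and for the test statistic. The selected score then has $\mathrm{LCB}^-\ge3\gamma/16$, hence $PD-2C_1^2\omega\ge3\gamma/16$, hence test $\mathrm{LCB}\ge3\gamma/16$. So the test passes.

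### B.3 A Protocol with $O_W((n+\sqrt n/\Delta)\log^2n)$ Observations

Let $K=\lceil1/(\Delta\sqrt n)\rceil\le2\sqrt n$, $R=\lceil3\log_2n\rceil$ and $m=\lceil C_Wt^2\sqrt n/\Delta\rceil$. A *bag* is the average of the procedure's outputs on $K$ fresh samples of size $n$, with abstentions replaced by $\pi_0$. It belongs to $\Pi_W$.

- *Training.* Form $R$ bags. Let $\hat\pi$ be the one maximizing $\hat P[rw_\pi]$ on $m$ further observations.
- *Testing.* Form $R$ new bags $\pi'_1,\dots,\pi'_R$, and abstain if any of these runs abstains. Otherwise use $m$ further observations, and pass if $\mathrm{LCB}\ge-\Delta/2$ for one of the scores $r(w_{\hat\pi}-w_{\pi'_i})$.

The total number of observations is $2RKn+2m$, as required.

**Validity.** Fix $\hat\pi$ and any environment. Except with probability $RKn^{-2}+4Re^{-t}\le1/n$, every policy returned during testing has gain above $\Delta$, and all $R$ confidence bounds hold. Passing then implies $\Gamma_P(\hat\pi)>\Delta/2$.

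**Power.** In a favorable environment, no test run abstains except with probability $RKn^{-2}$. The $2R$ bags are i.i.d. The expected $L^2(P)$ distance from the weight of a bag to its mean is at most $W/\sqrt K$. Changing one run changes that distance by at most $W/K$. By McDiarmid's inequality, all $2R$ distances are at most $CW\sqrt{t/K}$, except with probability $2Re^{-t}$.

The score comparing any two bags then has $\omega\le CW(t/\sqrt{Km}+t/m)$. Our choice of $m$ gives $2C_1^2\omega\le\Delta/4$. The concentration bounds of Section B.1 hold for all the comparisons, except with probability $O(R^2e^{-t})$.

Let $\Gamma_*$ be a median of the gain of a bag. Except with probability $2^{1-R}$, some training bag has gain at least $\Gamma_*$ and some test bag has gain at most $\Gamma_*$. Then $\Gamma_P(\hat\pi)\ge\Gamma_*-\Delta/4$, and the comparison with that test bag has $\mathrm{LCB}\ge-\Delta/2$. The failure probabilities sum to $o(1/n)$.

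Choosing the cheaper of the two protocols proves Theorem 5.1. ∎

## C Proof of Theorem 5.2

### C.1 The Construction

Put $\Lambda=\log n$ and
$$q=\Big\lfloor\Lambda^{-3}\min\Big\{n\Delta,\frac1{\Delta\sqrt n}\Big\}\Big\rfloor\ge1,\qquad d=qn,\qquad\rho=\Lambda^2\Delta,$$
$$m=\lfloor n/4\rfloor,\qquad m'=\lceil q/\Delta\rceil,\qquad k=\rho m',\qquad\nu=mk/d,\qquad p=2m'/n .$$
These choices give
$$d\le n^{5/4},\quad\rho q\le\frac1{\Lambda\sqrt n},\quad\rho^2qd\le\Lambda^{-2},\quad\rho qd\ge\Lambda^5,\quad p\le\frac4{\Lambda^3},\quad q\Lambda^2\le k\le2q\Lambda^2,\quad\nu\ge\frac{\Lambda^2}5. \tag{13}$$

Call the elements of $\mathcal J=[q]\times[d]$ *atoms*, and call the two contexts *main* and *probe*. Partition $[0,1]$ into equal intervals, so that a logged action encodes:

- in the probe context, a uniform atom;
- in the main context, independent uniform pairs $(i_l,s_l)\in[d]\times\{\pm1\}$ for $l=1,\dots,q$.

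For an atom $j=(l,i)$ and a main action $a$, let $\phi_j(a)=s_l\mathbf 1\{i_l=i\}$. These functions are centered and orthogonal in $L^2[0,1]$, with squared norm $1/d$.

For $\beta\in\{0,1\}^{\mathcal J}$, define an environment $P_\beta$ as follows. The probe context has probability $p$, and probing atom $j$ gives reward $\beta_j$. The mean reward in the main context is
$$\eta_\beta=\tfrac12+\tfrac18\,\mathrm{clip}_{[-2,2]}(f_\beta),\qquad f_\beta=\sum_j\beta_j\phi_j .$$
Let $\mathcal E$ consist of the $P_\beta$ with $0.9\rho qd\le|\beta|\le1.1\rho qd$, where $|\beta|=\sum_j\beta_j$.

For a set $S$ of atoms, $A_S=\sum_{j\in S}|\phi_j|$ is a sum of $q$ independent Bernoulli variables with total mean $|S|/d$. If $|S|\le6\rho qd$, then (13) gives
$$\mathbb E\big[A_S^2\,\mathbf 1\{A_S\ge3\}\big]\le9\,\mathbb E\binom{A_S}3\le C(\rho q)^3=o(1/d). \tag{14}$$
This bound controls the effect of clipping.

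**The procedure.** Abstain unless the sample contains at least $m'$ probe observations and $2m$ main observations. Then proceed as follows.

1. Let $S$ be the set of atoms rewarded in the first $m'$ probes. Abstain if $|S|>2k$.
2. On the first $m$ main observations, compute $X=\sum_tr_t\sum_{j\in S}\phi_j(a_t)$. Abstain if $X<\nu/32$.
3. On the next $m$ main observations, compute $g(a)=\sum_tr_t\sum_{j\in\mathcal J}\phi_j(a_t)\phi_j(a)$. Return the weight $1+\mathrm{clip}_{[-1,1]}(g/\Lambda)$ in the main context and $1$ in the probe context.

Reversing all the signs $s_l$ negates $g$. So the returned weight integrates to one and defines a policy in $\Pi_2$.

### C.2 The Procedure Is Valid in Every Environment

If the main context has probability below $1/4$, the procedure abstains except with probability $e^{-cn}$. Assume otherwise, and condition on the contexts. Let $\eta$ be the mean reward in the main context, and put
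$$\theta_j=d\,\langle\eta,\phi_j\rangle\in[-\tfrac12,\tfrac12],\qquad V=\frac1{qd}\sum_j\theta_j^2 .$$

***Step 1: Passing the checks implies $V\ge c\rho$.*** Condition on $S$ with $|S|\le2k$. A summand $Y$ of $X$ satisfies $|Y|\le A_S$, and $\mathbb EA_S\le2k/d\le1$. For $|\lambda|\le1$,
$$\mathbb Ee^{\lambda Y}\le1+\lambda\mathbb EY+\lambda^2\,\mathbb E\big(e^{3A_S}-1\big)\le\exp\big(\lambda\mathbb EY+C\lambda^2k/d\big).$$
Hence, except with probability $2e^{-c\nu}$,
$$\Big|X-\frac md\sum_{j\in S}\theta_j\Big|\le\frac\nu{64}. \tag{15}$$
If the checks pass, then $\sum_{j\in S}\theta_j\ge k/64$. By Cauchy–Schwarz, $\sum_{j\in S}\theta_j^2\ge k/8192$.

The probed atoms $j_1,\dots,j_{m'}$ are independent and uniform. Chernoff's bound gives $\sum_t\theta_{j_t}^2\le2m'V+3\Lambda$ except with probability $n^{-3}$. Every atom of $S$ was probed, and $k\ge\Lambda^2$. It follows that $V\ge ck/m'=c\rho$.

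***Step 2: The gain is at least of order $V/\Lambda$.*** We have $\langle\eta,g\rangle=\sum_tY_t$, where $Y_t=r_t\sum_j\phi_j(a_t)\theta_j/d$. These variables are i.i.d., with
$$\mathbb EY_t=V/n,\qquad\mathbb EY_t^2\le V/(nd),\qquad|Y_t|\le1/(2n).$$
Bernstein's inequality gives $\langle\eta,g\rangle\ge V/10-C\Lambda/n$ except with probability $n^{-3}$.

For fixed $a$, $|g(a)|$ is at most the number of pairs $(t,l)$ with $i_l(a_t)=i_l(a)$. This number is binomial with mean $mq/d\le1$. Thus $\mathbb E(|g(a)|-\Lambda)_+\le\mathbb Ee^{5(|g(a)|-\Lambda)}\le Cn^{-5}$. By Markov's inequality, $\int(|g|-\Lambda)_+\le1/n$ except with probability $Cn^{-4}$.

Outside an event of probability at most $n^{-2}$, any returned policy therefore has gain at least
$$\frac1{4\Lambda}\Big(c\rho-\frac{C\Lambda}n\Big)>\Delta .$$

### C.3 The Procedure Succeeds on $\mathcal E$

Each statement in this paragraph fails with probability at most $Ce^{-c\Lambda^2}$, by Chernoff's bound. There are enough observations of both types. The number of rewarded probes among the first $m'$ lies in $[0.8k,1.2k]$. Each of them repeats an earlier atom with conditional probability at most $1.2k/|\beta|=O(\Lambda^{-3})$, so $k/2\le|S|\le2k$.

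The set $S$ lies in the support of $\beta$. Applying (14) to that support gives $\sum_{j\in S}\theta_j=|S|/8+o(1)$. By (15), $X\ge\nu/16-\nu/64-o(1)\ge\nu/32$. So the procedure abstains with probability at most $n^{-2}$.

### C.4 Hold-Out Protocols Fail

A protocol as in the theorem has at most $N=d/\Lambda$ observations. Draw the $\beta_j$ independently from $\mathrm{Bernoulli}(\rho)$. Then $P_\beta\in\mathcal E$ with probability $1-o(1)$. It suffices to show that the test passes with probability at most $1/4+o(1)$ under this prior.

Write $\beta=\beta^R+\beta^U$, where $\beta^R$ is the restriction of $\beta$ to the atoms probed during training. Put $\eta_R=\eta_{\beta^R}$ and $\zeta=\eta_\beta-\eta_R$. Let $v=w_{\hat\pi}(\text{main},\cdot)-1$, so that $|v|\le W$ and $\int v=0$.

***Step 1: Probes and revealed atoms contribute little.*** We have
$$\Gamma_{P_\beta}(\hat\pi)\le(1-p)\langle v,\zeta\rangle+\frac{W|\beta^R|}d+\frac{Wp|\beta|}{qd}. \tag{16}$$
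Since $\mathbb E|\beta^R|\le Np\rho$, the last two terms have total mean at most $2Wp\rho\le8W\Delta/\Lambda$. Their sum is at most $\kappa\Delta/2$ with probability $1-o(1)$.

***Step 2: The other atoms are undetectable.*** Condition on the training contexts and on the training probe observations. Off the probed atoms, the coordinates of $\beta^U$ remain independent $\mathrm{Bernoulli}(\rho)$. We may assume $|\beta^R|\le2\rho qd$, since this fails with probability $o(1)$.

Consider any number of main observations up to $2d$. We claim that their law under $\eta_\beta$, averaged over $\beta^U$, is within $o(1)$ in total variation of their law under $\eta_R$.

Restrict the prior to $|\beta^U|\le2\rho qd$, an event of probability $1-o(1)$. Let $\beta^U,\beta^{U\prime}$ be independent draws, with corresponding differences $\zeta,\zeta'$. Under $\eta_R$, the expected product of their one-observation likelihood ratios is $1+I$, where
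$$I=\int\frac{\zeta\zeta'}{\eta_R(1-\eta_R)}=\frac1{64}\int\frac{f_{\beta^U}f_{\beta^{U\prime}}}{\eta_R(1-\eta_R)}+o(1/d).$$
The second equality uses (14) for the union of the three supports, and $\eta_R\in[\frac14,\frac34]$.

Distinct unprobed atoms are orthogonal for this weighted integral. If they have the same index $l$, their supports are disjoint. Otherwise, reversing the sign $s_l$ of one atom negates their product and leaves $\eta_R$ unchanged on that atom's support. Hence
$$I\le\frac1{12d}\sum_j\beta_j^U\beta_j^{U\prime}+o(1/d).$$
The second moment of the mixture likelihood ratio is therefore at most
$$(1+o(1))\big(1+(e-1)\rho^2\big)^{qd}=1+o(1),$$
by (13). This proves the claim.

***Step 3: The policy has little correlation with $\zeta$.*** We show that, with probability $1-o(1)$,
$$\langle v,\zeta\rangle\le\Lambda^{1/4}\|v\|/\sqrt d. \tag{17}$$
For the analysis only, append $d$ fresh main observations to the training set, and compute on them
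$$\Xi=\frac1d\sum_tv(a_t)\big(r_t-\eta_R(a_t)\big).$$
Given $\beta$ and the outcome of training, $\Xi$ has variance at most $\|v\|^2/d$. Its mean is $\langle v,\zeta\rangle$ under $\eta_\beta$ and zero under $\eta_R$.

Consider the event $\Xi>\frac12\Lambda^{1/4}\|v\|/\sqrt d$. By Chebyshev's inequality, it has probability at most $4/\sqrt\Lambda$ when all main observations come from $\eta_R$. By Step 2, it also has probability $o(1)$ under the mixture. Whenever (17) fails, its conditional probability under $\eta_\beta$ is at least $1-4/\sqrt\Lambda$. This proves (17).

***Step 4: A nearby environment where the policy fails.*** Fix $\beta$ and an outcome of training for which the conclusions of Steps 1 and 3 hold.

If $\|v\|<8W\Lambda^{1/4}/\sqrt d$, then $\langle v,\zeta\rangle\le8W\sqrt\Lambda/d=o(\Delta)$. By (16), $\Gamma_{P_\beta}(\hat\pi)\le\kappa\Delta$, so the test passes with probability at most $1/4$.

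Otherwise, put $\lambda=\langle v,\zeta\rangle_+/\|v\|^2$. By (17), $\lambda W\le1/8$. Let $P'$ be obtained from $P_\beta$ by replacing $\eta_\beta$ with $\eta_\beta-\lambda v$, which takes values in $[\frac18,\frac78]$. This lowers the gain of $\hat\pi$ by $(1-p)\langle v,\zeta\rangle_+$. By (16), $\Gamma_{P'}(\hat\pi)\le\kappa\Delta$, so the test passes with probability at most $1/4$ under $P'$.

The relative entropy between the laws of the test set under $P_\beta$ and $P'$ is at most
$$CN\lambda^2\|v\|^2\le CN\sqrt\Lambda/d=o(1).$$
By Pinsker's inequality, the test passes with probability at most $1/4+o(1)$ under $P_\beta$. Averaging over $\beta$ and the outcome of training completes the proof. ∎
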